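# Optimal Depth and Width for Lie Algebra Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation theorem for Lie algebra convolutional networks (L-conv) says that they can approximate group convolutions, but gives no input class and no bound on depth or width. We determine both resources on every connected Lie group. Let the kernels have radius $R$ and the inputs bandwidth $\Lambda$, and let $d$ be the dimension of the group. We prove three results.

1. For small $R$ there is a sharp threshold at depth $R\Lambda$. Just above it the error is exponentially small. Just below it no network, linear or not, does much better than returning zero.
2. For bounded $R$ and small error, the least depth of a linear network of width $w$ has order $R\Lambda+(R\Lambda)^d/w^2$. For scalar signals, two channels suffice and one does not.
3. The depth can be made polynomial in $R$ exactly when the group has polynomial volume growth. Otherwise it is exponential in $R$.

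## 1 Introduction

Group convolution (G-conv) is the standard linear layer of equivariant networks (Cohen & Welling, 2016; Kondor & Trivedi, 2018). Dehmamy et al. (2021) introduced L-conv, which replaces the integral over the group by first derivatives along the Lie algebra. Their Theorem 1 states that stacked L-conv layers approximate G-conv. They deduce that, for compact groups, L-conv networks approximate equivariant feedforward networks.

That theorem does not say how large the network must be, or on which inputs it is accurate. Some restriction on the inputs is unavoidable, because derivatives at a point cannot distinguish $f$ from $-f$ when $f$ vanishes near that point. We work with band-limited inputs and make four contributions:

- We show that the optimal depth for small kernels is $(1+o(1))R\Lambda$, with the same constant $1$ on every connected Lie group.
- We characterize the groups on which large kernels have polynomial cost.
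- We find the optimal depth at each width, up to constant factors.
- We extend the nonlinear corollary of Dehmamy et al. to all continuous equivariant maps on band-limited inputs, without assuming compactness.

The closest universality results are those of Yarotsky (2018), who treats translations and $SE(2)$, and Kumagai & Sannai (2020), who use integral layers. Both are qualitative. Jenner & Weiler (2022) classify equivariant differential layers, and Kumar et al. (2023) bound the error of sampling a kernel. None of these works bounds the size of an L-conv network.

For $G=\mathbb R$, the threshold $R\Lambda$ is classical and comes from the Chebyshev expansion of $e^{iR\xi}$ (Tal-Ezer & Kosloff, 1984). On compact manifolds, unique continuation estimates linear in the frequency, with unspecified constants, go back to Donnelly & Fefferman (1988) and Jerison & Lebeau (1999). See also Bhowmik & Pradhan (2026) for compact groups. Theorem 1(a) below is an estimate of that kind. To our knowledge, the sharp constant on general groups, the growth dichotomy and the depth–width law are new.

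## 2 Background

This section fixes the model and the measure of error.

**Notations.** $G$ is a connected Lie group of dimension $d\ge1$, with identity $I$ and Lie algebra basis $L_1,\dots,L_d\in\mathfrak g$. An index repeated above and below is summed. Positive constants $c,C$ may change between occurrences. Unless indicated, they depend only on $G$, the basis and the channel numbers $m,m'$.

**Lie algebra.** Each $X\in\mathfrak g$ defines two vector fields,
$$\hat Xf(g)=\partial_tf(ge^{tX})|_{t=0},\qquad \check Xf(g)=\partial_tf(e^{tX}g)|_{t=0}.$$
At $g$, the field $\check X$ equals $\hat Y$ with $Y=\mathrm{Ad}_{g^{-1}}X$. Differentiating $f(e^{t_1X_1}\cdots e^{t_kX_k})$ gives
$$\hat X_1\cdots\hat X_kf(I)=\check X_k\cdots\check X_1f(I).\tag{1}$$
Let $U_n$ be the span of the words of length at most $n$ in the $\hat L_i$. We call $f$ *$n$-flat* if $Pf(I)=0$ for all $P\in U_n$, that is, if its derivatives up to order $n$ vanish at $I$.

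**Volume growth.** Declaring the $L_i$ orthonormal defines a left-invariant metric. Let $B_R$ be the closed ball of radius $R$ about $I$, and $V(R)\le Ce^{CR}$ its volume. By Guivarc'h (1973) and Jenkins (1973), $V$ is polynomially bounded if every $\mathrm{ad}X$ has purely imaginary spectrum. Otherwise $V(R)\ge e^{cR}$ for large $R$.

**Band-limited signals.** The Laplace–Beltrami operator has the form $\Delta=-\sum_i\hat L_i^2+\hat Z$ for some $Z\in\mathfrak g$. It commutes with left translations and with every $\check X$. For $\Lambda\ge1$, let $\mathcal B_\Lambda$ be the set of smooth real $f$ with
$$\|f\|_\Lambda:=\sup_{k\ge0}\Lambda^{-2k}\|\Delta^kf\|_\infty\le1.$$
This is a Bernstein class (cf. Pesenson, 2014). On $\mathbb R^d$ it contains the plane waves of frequency at most $\Lambda$. On any $G$ it contains a nonzero multiple of each real $L^2$ function with spectrum in $[0,\Lambda^2]$.

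**Group convolution.** G-conv is $[\kappa\star f](g)=\int_G\kappa(v)f(gv)\,dv$. Let $\mathcal K_R$ be the set of kernels $\kappa:G\to\mathbb R^{m'\times m}$ supported in $B_R$ with $\max_a\sum_b\int|\kappa_{ab}|\le1$. The kernels need not be smooth. Throughout,
$$M=R\Lambda.$$

**L-conv.** A layer is $f\mapsto W^0[\mathrm{Id}+\bar\epsilon^i\hat L_i]f$, where the matrices $W^0,\bar\epsilon^i$ act on channels. A *linear network* is a composition of layers. Its depth is the number of layers and its width is the largest number of channels. A *nonlinear network* may also apply arbitrary smooth pointwise maps between layers. All these maps commute with left translations.

**Error.** The error of a network $Q$ for $\kappa$ is $\sup_{f\in\mathcal B_\Lambda^m}\|\kappa\star f-Q[f]\|_\infty$. Let $N_w=N_w(R,\Lambda,\varepsilon)$ be the least $n$ such that every $\kappa\in\mathcal K_R$ has a linear network of depth at most $n$, width at most $w$ and error at most $\varepsilon$. We write $N$ when the width is unrestricted.

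## 3 Approximating G-conv at optimal depth

**Theorem 1 (Depth).** *Let $G$ be a connected Lie group and $0<\varepsilon<1$. Parts (a)–(c) hold for every basis.*

*(a) If $\varepsilon\le1/2$, then $N\le Ce^{CR}\,(R\Lambda+\log(1/\varepsilon))$.*

*(b) For each $\delta\in(0,1)$ there are $R_\delta,C_\delta>0$ such that, whenever $R\le R_\delta$, $\varepsilon\le1-\delta$ and $R\Lambda\ge C_\delta\log(2/\varepsilon)$,*
$$(1-\delta)R\Lambda\le N\le(1+\delta)R\Lambda .$$

*(c) If $\varepsilon\le1/2$ and $\Lambda\ge C(R+1/R)$, then $N\ge c\,\Lambda V(R)^{1/d}$.*

*(d) If $G$ has polynomial growth, then for a suitable basis $N\le C(1+R)^C\Lambda+\log_2(1/\varepsilon)$.*

*The lower bounds also hold for nonlinear networks.*

*Proof:* The argument reduces the depth to the quantity
$$E_n=\sup\{|f(v)|:\ v\in B_R,\ f\in\mathcal B_\Lambda\text{ is $n$-flat}\}$$
and then estimates $E_n$. By Lemma 1, $E_n\le\varepsilon$ implies $N\le n+1$, while $E_n>\varepsilon$ rules out all networks of depth at most $n$. Lemma 3 therefore gives the three upper bounds, and Lemma 4(i) gives the lower bound in (b).

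For (c), take the $p$ functions of Lemma 4(ii). We have $\dim U_n\le(n+1)^d$. If this is less than $p$, some combination $\sum a_if_i$ with $\max|a_i|=1$ is $n$-flat, so $E_n\ge2/3$. Hence the depth is at least $p^{1/d}-1$. For large $C$ this is at least $p^{1/d}/2$. $\square$

**Lemma 1 (Reducing to flat signals).** *Every $\kappa\in\mathcal K_R$ is approximated with error at most $E_n$ by an $m'\times m$ matrix $P$ over $U_n$. Every such matrix is a linear network of depth $n+1$. If $\varepsilon<E_n$, there is a $\kappa\in\mathcal K_R$ for which all networks of depth at most $n$ have error greater than $\varepsilon$.*

*Proof:* We use the duality argument of optimal recovery (Micchelli & Rivlin, 1977). On the $n$-flat functions, the functional $f\mapsto\int\kappa_{ab}f$ has norm at most $E_n\int|\kappa_{ab}|$ with respect to $\|\cdot\|_\Lambda$. By Hahn–Banach it has an extension $\ell_{ab}$ of the same norm to the span of $\mathcal B_\Lambda$. The difference $\int\kappa_{ab}f-\ell_{ab}(f)$ vanishes on $n$-flat functions, so it equals $P_{ab}f(I)$ for some $P_{ab}\in U_n$. This bounds the error at $I$, and left translation bounds it everywhere.

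To compute $P$, use one channel for each input channel and each word of length at most $n$. The first layer embeds the input. Layer $k+1$ fills the words of length $k$ from those of length $k-1$. The last $W^0$ forms the required combinations.

Conversely, let $f\in\mathcal B_\Lambda$ be $n$-flat with $|f(v)|>\varepsilon$ for some $v\in B_R$. A kernel concentrated near $v$ has $|\kappa\star f(I)|>\varepsilon$. A network of depth at most $n$ has the same output at $I$ for $f$ and $-f$, so it errs by more than $\varepsilon$ on one of them. $\square$

### 3.1 Upper bounds

Put $a_k(g)=\sup|\hat X_1\cdots\hat X_kf(g)|$, where the $X_j$ range over unit vectors. The next lemma is an analyticity estimate in the spirit of Nelson (1959), with the sharp coefficient of $\Lambda$.

**Lemma 2 (Bounding the derivatives).** *For each $\delta>0$ there is $C_\delta$ with the following property. If $\|\Delta^jf\|_\infty\le\Lambda^{2j}$ for $0\le j\le C_\delta k$, then $a_k\le((1+\delta)\Lambda+C_\delta k)^k$ on $G$.*

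*Proof:* We first show that there is an integer $T=T(\delta)$ such that, for all $\lambda\ge T$ and all smooth $u$,
$$|\hat Xu(g)|\le(1+\delta)\lambda|X|\,\max_{0\le j\le T}\lambda^{-2j}\sup_{gB_{T/\lambda}}|\Delta^ju|.\tag{2}$$
Suppose there is a counterexample $u_T,\lambda_T$ for every $T$. Translate it so that $g=I$, scale it so that the maximum equals $1$, and set $F_T(x)=u_T(\exp(x^iL_i/\lambda_T))$.

In these coordinates $\lambda_T^{-2}\Delta$ converges smoothly on compact sets to the Euclidean Laplacian $\Delta_0$. By interior elliptic estimates, a subsequence of $F_T$ converges in $C^\infty_{\rm loc}(\mathbb R^d)$ to some $F$. The limit satisfies $|\Delta_0^jF|\le1$ for all $j$, and $|\nabla F(0)|\ge1+\delta$.

Let $\mathcal F$ be the Fourier transform and $\psi$ a test function supported in $|\xi|>1$. Then
$$\langle\mathcal FF,\psi\rangle=\langle\mathcal F\Delta_0^jF,|\xi|^{-2j}\psi\rangle\to0\quad(j\to\infty).$$
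So $F$ has spectrum in the unit ball, and the classical Bernstein inequality gives $|\nabla F|\le1$. This contradiction proves (2).

We now iterate (2) along the fields $\check X$, which commute with $\Delta$. Write $[u]_{\rho,l}=\max_{j\le l}\lambda^{-2j}\sup_{B_\rho}|\Delta^ju|$. There is a constant $b$ with $\|\mathrm{Ad}_{g^{-1}}\|\le e^{b\rho}$ on $B_\rho$. Hence, for unit $X$,
$$[\check Xu]_{\rho,l}\le(1+\delta)e^{b\rho}\lambda\,[u]_{\rho+T/\lambda,\,l+T}.$$
For $k\ge1$ take $\lambda=\Lambda+C'k$, where $C'\ge T$ and $e^{bT/C'}\le1+\delta$. Apply the inequality $k$ times, starting from $\rho=l=0$. All radii stay at most $T/C'$, so (1) gives $a_k(I)\le((1+\delta)^2\lambda)^k$. Translating and renaming $\delta$ completes the proof. $\square$

**Lemma 3 (Flat signals are small).**

*(i) $E_n\le3\exp\big(CM-ce^{-CR}(n+1)\big)$.*

*(ii) For each $\delta>0$ there are $R_\delta>0$ and $\theta_\delta<1$ such that $E_n\le3\theta_\delta^{\,n}$ whenever $R\le R_\delta$ and $n\ge(1+\delta)M$.*

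*(iii) If $G$ has polynomial growth, then for a suitable basis $E_{n-1}\le2^{-n}$ whenever $n\ge C(1+R)^C\Lambda$.*

*Proof:* Let $f\in\mathcal B_\Lambda$ be $n$-flat. For $x,y\geq0$ we have $(x+y)^k\le((1+\delta)x)^k+((1+1/\delta)y)^k$, and also $k^k\le e^kk!$. So Lemma 2 gives $\tau=\tau(\delta)>0$ such that
$$A_r(g):=\sum_{k\ge0}\frac{a_k(g)r^k}{k!}\le3e^{(1+\delta)^2\Lambda r}\qquad(g\in G,\ 0\le r\le2\tau).\tag{3}$$

(i) Take $\delta=1$. Choose $r_0\le\tau/2$ so small that $B_{r/2}\subset\{e^X:|X|\le r\}$ for all $r\le r_0$. Put $r=\min(R,r_0)$ and $H=3e^{16\Lambda r}$, so that $A_{4r}\le H$.

For $|X|\le r$, Taylor series along $ge^{tX}$ converge by (3), and they give $a_k(ge^X)\le\sum_ja_{k+j}(g)r^j/j!$. Summing over $k$ and applying Cauchy–Schwarz,
$$A_r(ge^X)\le A_{2r}(g)\le\sqrt{A_r(g)A_{4r}(g)}\le\sqrt{HA_r(g)}.$$
Flatness gives $A_r(I)\le4^{-n-1}H$. Each $v\in B_R$ is a product of $J=\lceil2R/r\rceil\le C(1+R)$ such factors $e^X$. Therefore $|f(v)|\le A_r(v)\le H\,4^{-(n+1)2^{-J}}$, which is (i).

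(ii) Fix a unit vector $X$, and put $\phi(t)=f(e^{tX})$ and $\lambda=(1+\delta)^2\Lambda$. By (3), $\phi$ extends holomorphically to $|\mathrm{Im}\,z|<2\tau$, with $|\phi(z)|\le3e^{\lambda|\mathrm{Im}\,z|}$.

Let $a=(1+\delta)^2R$, with $R$ small enough that $a<\tau$. Let $\Omega$ be the disc $|z|<\tau$ with the real points $|z|\ge a$ removed. On $\Omega$ the principal root $s(z)=\sqrt{a^2-z^2}$ satisfies
$$2(\mathrm{Re}\,s)^2=|a^2-z^2|+a^2-\mathrm{Re}\,z^2\ge2(\mathrm{Im}\,z)^2 .$$
By flatness, $\phi(z)e^{-\lambda s}\big((a+s)/z\big)^n$ is holomorphic and bounded on $\Omega$. The factor $|(a+s)/z|$ equals $1$ on the slits and is at most $1+2a/\tau$ on the circle. For $n\ge\lambda a$ and $0\le t<a$, the maximum principle gives
$$|\phi(t)|\le3\Big[\Big(1+\frac{2a}\tau\Big)\,\omega\Big(\frac ta\Big)\Big]^n,\qquad\omega(x)=\frac{xe^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}} .$$
The function $\omega$ is the one in Kapteyn's inequality for Bessel functions. It satisfies $\omega(1)=1$ and $(\log\omega)'=\sqrt{1-x^2}/x>0$.

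For small $R$, every point of $B_R$ has the form $e^{tX}$ with $0\le t\le(1+\delta)R$. For such $t$ we have $\omega(t/a)\le\omega(1/(1+\delta))<1$. So the bracket is at most some $\theta_\delta<1$ once $R$ is small. Since $\lambda a=(1+\delta)^4M$, renaming $\delta$ gives (ii).

Part (iii) is proved in SI A.1. $\square$

### 3.2 Lower bounds

The lower bounds need signals that are exactly band-limited on a curved group. SI A.2 builds them from Euclidean signals and proves the following.

**Lemma 4 (Test signals).**

*(i) For each $\delta\in(0,1)$ there are $R_\delta,C_\delta>0$ such that $E_n>1-\delta$ whenever $R\le R_\delta$, $M\ge C_\delta$ and $n\le(1-\delta)M$.*

*(ii) If $\Lambda\ge C(R+1/R)$, there are $p\ge c\Lambda^dV(R)$ points $v_i\in B_R$ and functions $f_i$ such that $f_i(v_j)=\delta_{ij}$ and $\|\sum a_if_i\|_\Lambda\le\frac32\max|a_i|$ for all real $a_i$.*

### 3.3 Examples and nonlinear maps

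**Examples.** The affine, special linear and Lorentz groups have exponential growth. Parts (a) and (c) of Theorem 1 give $N=\Lambda e^{\Theta(R)}$ for every basis, when $R$ is large, $\Lambda\ge CR$ and $e^{-\Lambda}\le\varepsilon\le1/2$. Together with (d), this is the dichotomy stated in the abstract.

For $\mathbb R^k$ and $SE(k)$ with their standard bases, part (b) holds for *every* $R$ once $\Lambda\ge C_\delta$. Indeed, $E_n$ depends only on the Riemannian manifold, and $SE(k)$ is isometric to $\mathbb R^k\times SO(k)$ with a bi-invariant metric. For such a metric $\check X$ has constant length, so (2) gives $a_j\le((1+\delta)\Lambda)^j$. Then $\tau$ is arbitrary in the proof of Lemma 3(ii), and $B_R=\{e^X:|X|\le R\}$. For the lower bound, the function (10) of SI A.2, applied to a translation coordinate, already lies in $\mathcal B_\Lambda$.

**Corollary 1.** *Let $F$ be an equivariant map from $\mathcal B_\Lambda^m$ to functions $G\to\mathbb R^{m'}$. Suppose $f\mapsto F[f](I)$ is continuous under locally uniform convergence. Let $\sigma$ be a continuous activation that is not a polynomial. Then $F$ is a uniform limit of maps $f\mapsto W\sigma(Q[f]+b)$, where $Q$ is a linear L-conv network.*

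*Proof:* By Lemma 2 and Arzelà–Ascoli, $\mathcal B_\Lambda^m$ is compact in $C^\infty(G,\mathbb R^m)$. The derivatives at $I$ separate its points, because $E_n\to0$ for every $R$. By Stone–Weierstrass, $F[f](I)$ is uniformly close to a polynomial in finitely many of these derivatives.

Networks with one hidden layer and activation $\sigma$ are dense in the continuous functions on any compact subset of Euclidean space (Leshno et al., 1993). Approximate the polynomial by such a network, and compute its first linear map by Lemma 1. As in Kumagai & Sannai (2020), equivariance carries the estimate from $I$ to all of $G$. $\square$

## 4 Narrow networks: trading width for depth

The network in Lemma 1 is very wide. We next determine the cost of using fewer channels.

**Theorem 2 (Depth against width).** *Fix $R_0$, and let the constants depend on it. Suppose $R\le R_0$ and $M=R\Lambda\ge C$. For all $w\ge m+m'$ and $e^{-M}\le\varepsilon\le1/M$,*
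$$c\Big(M+\frac{M^d}{w^2}\Big)\le N_w\le C\Big(M+\frac{M^d}{w^2}\Big).$$
*If $m=m'=1$, then $N_1=\infty$ for every $\varepsilon\le1/4$.*

Thus, for scalar signals, the theorem covers every width.

*Proof:* By Lemmas 1 and 3(i), each kernel is approximated within $\varepsilon/2$ by a matrix over $U_n$ with $n\le CM$. Every word in the $\hat L_i$ is bounded on $\mathcal B_\Lambda$ by Lemma 2. So convergence of coefficients implies uniform convergence on $\mathcal B_\Lambda^m$, and Lemma 5 gives the upper bound.

Since $V(R)\ge cR^d$, Theorem 1(c) gives $N_w\ge cM$. Lemma 6 supplies the second term of the lower bound. Width one is treated in SI A.3. $\square$

**Lemma 5 (Packing an operator into $w$ channels).** *Let $n\ge1$ and $w\ge m+m'$. Every $m'\times m$ matrix $P$ over $U_n$ is a coefficientwise limit of linear networks of width $w$ and depth at most $C(n+n^d/w^2)$.*

*Proof:* The first layer embeds the input in $w$ channels, and the last reads off $m'$ output channels that start at zero. In between we may use any square pencils $A^0+A^i\hat L_i$. A small perturbation makes $A^0$ invertible, and then the pencil is an L-conv layer. It therefore suffices to add $P_{ab}f^b$ to output channel $a$, for one pair $(a,b)$ at a time.

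*Case 1: $w\ge m+m'+2$.* We use baby steps and giant steps, as in Paterson & Stockmeyer (1973). Choose $\ell$ with $n<2^\ell\le2n$. A multi-index $\alpha\in\{0,\dots,2^\ell-1\}^{d-1}$ has $\ell(d-1)$ binary digits. Let $h$ be the largest integer with $2^{h+1}\le w-m-m'$ and $2h\le\ell(d-1)$.

Divide the digit positions into two groups of size $h$ and a remainder. This writes each $\alpha$ uniquely as $\alpha'+\alpha''+\gamma$. Each of $\alpha',\alpha''$ takes $2^h$ values, and $\gamma$ takes at most $C(1+n^{d-1}/w^2)$ values. With $\hat L^\alpha=\hat L_1^{\alpha_1}\cdots\hat L_{d-1}^{\alpha_{d-1}}$, consider the words
$$\hat L^{\alpha''+\gamma}\,\hat L_d^{\,t}\,\hat L^{\alpha'},\qquad0\le t\le n.$$
They include a rearrangement of every word of length at most $n$. Rearranging changes a word only by shorter words, so $P_{ab}$ is a linear combination of them.

Use two banks of $2^h$ spare channels, indexed by $\alpha'$ and $\alpha''$. For each $\gamma$:

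1. Load $\hat L^{\alpha'}f^b$ into the first bank, in parallel.
2. For $t=0,\dots,n$, add the required combination of the first bank to each channel of the second, then apply $\hat L_d$ to the first bank.
3. Apply $\hat L^{\alpha''+\gamma}$ to the second bank, in parallel.
4. Add the second bank to the output and clear both banks.

Each $\gamma$ costs $O(n)$ layers, which gives the stated depth.

*Case 2: $w\le m+m'+1$.* Let $\Xi$ consist of the $(n+1)^{d-1}$ vectors $L_d+\sum_{i<d}z_iL_i$ with $z_i\in\{0,\dots,n\}$. No nonzero homogeneous polynomial of degree $k\le n$ vanishes on $\Xi$. Hence the $k$-th powers of these vectors span the $k$-th symmetric power of $\mathfrak g$. By induction on the order, $P_{ab}=\sum_{X\in\Xi}p_X(\hat X)$ with $\deg p_X\le n$. It remains to apply each shear
$$\begin{pmatrix}1&0\\p_X(\hat X)&1\end{pmatrix}$$
to input channel $b$ and output channel $a$, using $n$ pencils per shear.

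We claim that every real $2\times2$ matrix polynomial $A(t)$ of degree at most $n$ is a limit of products of $n$ real pencils (cf. Gohberg et al., 1982). Let $n\ge2$. After a perturbation, $\det A$ has $2n$ distinct roots. Choose two roots $t_1,t_2$ that are both real or are conjugate, with kernel vectors that are correspondingly real or conjugate. Move these vectors slightly to independent vectors $y_1,y_2$ of the same type.

Add to $A$ the small real pencil $D$ determined by $D(t_j)=-A(t_j)y_jy_j^*/|y_j|^2$. The sum $\sum_kA_kt^k$ annihilates $y_j$ at $t_j$. Define the real matrix $Y$ by $Yy_j=t_jy_j$. Then $\sum_kA_kY^k=0$, so $t-Y$ is a right factor of $A+D$. Induction on $n$ proves the claim. The total depth is $O(n^d)$. $\square$

**Lemma 6 (Counting parameters).** *Under the hypotheses of the first part of Theorem 2, $N_w\ge cM^d/w^2$.*

*Proof:* We use Warren's (1968) bound, in the form given by Goldberg & Jerrum (1995). For $s\ge q$, any $s$ real polynomials of degree at most $n$ in $q$ variables realize at most $(8ens/q)^q$ sign vectors in $\{-,0,+\}^s$.

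Let $n=N_w$, and use only the first input and output channels. After padding, each network is a product $Q_\theta$ of $n$ pencils of size $w\times w$, with $q=(d+1)nw^2$ parameters $\theta$. Keep $p=\lceil cM^d\rceil$ of the points from Lemma 4(ii). Each $F_i(\theta)=Q_\theta[f_i](I)$ is a polynomial of degree at most $n$.

Let $D=\lfloor M\rfloor$ and $z\in\{0,\dots,D-1\}^p$. The measure $\sum_iz_i\delta_{v_i}/(pD)$ is a weak limit of kernels in $\mathcal K_R$. Testing on the signals $\frac23\sum\pm f_i\in\mathcal B_\Lambda$ yields a $\theta$ with
$$\|pD\,F(\theta)-z\|_1\le2\varepsilon pD\le2p .$$
Round each coordinate of $pD\,F(\theta)$ to the nearest element of $\{0,\dots,D-1\}$. The result $z'$ satisfies $\|z'-z\|_1\le4p$. So each $z'$ arises from at most $2^p\binom{5p}{p}\le64^p$ vectors $z$.

The vector $z'$ is determined by the signs of the $pD$ polynomials $pDF_i-j-\frac12$, where $0\le j<D$. If $q<p$, then $n<p$ and Warren's bound gives $(D/64)^p\le(8ep^2D)^q$. For large $M$ this forces $q\ge cp$. The same conclusion is immediate if $q\ge p$. $\square$

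## 5 Relation to other constructions

**Products of small steps.** Dehmamy et al. split the kernel into localized pieces and move each piece by Euler steps. On $\mathbb R$, the product $(1+\frac Rn\partial)^n$ amplifies frequency $\Lambda$ by $(1+M^2/n^2)^{n/2}$. To approximate one shift within $\varepsilon\le1$, it therefore needs $n\ge M^2/(3\varepsilon)$. Theorem 1 reaches error $e^{-c_\delta M}$ for the whole kernel at depth $(1+\delta)M$.

**Branching programs.** A linear L-conv network is an algebraic branching program over the enveloping algebra. Ben-Or & Cleve (1992) showed that three registers compute all formulas. Bringmann et al. (2018) showed that two suffice in the limit for commuting variables. Case 2 of Lemma 5 is an analogue for the enveloping algebra, with depth proportional to $\dim U_n$.

## 6 Conclusion and Discussions

The size of an L-conv network is governed by the number of wavelengths in the kernel. Depth must cover the wavelengths along a radius, and the parameter count must cover the wavelength-sized cells in the support.

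Several questions remain. For general groups, the constant $1$ is proved only for small $R$. Theorem 1(d) uses a chosen basis, and its exponent is not optimized. The lower bound in Theorem 2 concerns linear networks with $\varepsilon\le1/M$. We also assume exact derivatives and do not bound the weights, so stability under discretization needs a separate analysis.

# Supplementary Information

## A Remaining proofs

### A.1 Groups of polynomial growth

We prove Lemma 3(iii).

**Choosing the basis.** We first find a left-invariant metric for which the universal cover $\tilde G$ is isometric to a product $\mathsf K\times\mathsf N$. Here $\mathsf K$ is compact with a bi-invariant metric, and $\mathsf N$ is nilpotent with a left-invariant metric. This is the nilshadow construction (Breuillard, 2014; Cowling et al., 2017). We include the argument to cover groups that are not solvable.

On each composition factor of the adjoint representation, $\mathfrak g$ acts as a reductive algebra whose centre acts semisimply. All eigenvalues are imaginary, so $G$ acts on the factor through a relatively compact group and preserves an inner product. The Zariski closure of $\mathrm{Ad}(G)$ in $\mathrm{Aut}(\mathfrak g)$ preserves these inner products too.

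This closure is the semidirect product of a reductive group and its unipotent radical (Mostow, 1956). The reductive group embeds as a closed subgroup in the orthogonal groups of the factors, so it is compact. Let $\mathsf C$ be its identity component, and write $\mathfrak c\ltimes\mathfrak u$ for the Lie algebra of the closure.

The algebra $\mathfrak h=\mathfrak g\rtimes\mathfrak c$ acts on its ideal $\mathfrak g$ through $\mathfrak c\ltimes\mathfrak u$. Let $\mathfrak g'$ be the preimage of $\mathfrak u$. It is an ideal of $\mathfrak h$ complementary to $\mathfrak c$. Take a Levi decomposition $\mathfrak g'=\mathfrak k\ltimes\mathfrak n$, with radical $\mathfrak n$.

- The image of $\mathfrak n$ in $\mathfrak h/\mathfrak g\cong\mathfrak c$ is a solvable ideal, hence central. So $[\mathfrak n,\mathfrak h]\subset\mathfrak g$. Since $\mathfrak n$ acts nilpotently on $\mathfrak g$, Engel's theorem shows that $\mathfrak n$ is nilpotent.
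- The semisimple algebra $\mathfrak k$ acts on $\mathfrak g$ through $\mathfrak u$, hence trivially. So $\mathfrak k\cap\mathfrak g=0$, and $\mathfrak k$ is compact because it embeds in $\mathfrak c$.
- We have $[\mathfrak k,\mathfrak n]\subset[\mathfrak k,[\mathfrak k,\mathfrak n]]\subset[\mathfrak k,\mathfrak g]=0$.

Thus $\mathfrak g'=\mathfrak k\oplus\mathfrak n$, and $\mathsf C$ preserves both summands. Take the orthogonal sum of the negative Killing form on $\mathfrak k$ and a $\mathsf C$-invariant inner product on $\mathfrak n$. This defines an invariant metric on $(\tilde G\rtimes\mathsf C)/\mathsf C=\tilde G$, and we choose the $L_i$ orthonormal for it.

The orbit map from the simply connected group $\mathsf K\times\mathsf N$ to $\tilde G$ is a local isometry from a complete manifold to a simply connected one. It is therefore an isometry. Lifting to $\tilde G$ preserves flatness and $\|\cdot\|_\Lambda$, and its balls map onto those of $G$. Hence we may assume $G=\mathsf K\times\mathsf N$.

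**Improved derivative bounds.** Use (2) with $\delta=1$. We may assume $\Lambda\ge T$, since replacing $\Lambda$ by $T\Lambda$ enlarges $\mathcal B_\Lambda$. We show that for some $\beta>0$,
$$a_k\le\big(Ck(\Lambda/k)^\beta\big)^k\qquad(f\in\mathcal B_\Lambda,\ k\ge\Lambda).\tag{4}$$
For a unit vector $X\in\mathfrak k$, the field $\check X$ has constant length, so it maps $\mathcal B_\Lambda$ into $2\Lambda\mathcal B_\Lambda$. This proves (4) if $r:=\dim\mathfrak n$ is zero.

Otherwise choose an orthonormal basis $Y_1,\dots,Y_r$ of $\mathfrak n$ with $[\mathfrak n,Y_i]\subset\mathrm{span}\{Y_l:l<i\}$. For $g\in B_\rho$ and $\rho\ge1$, the vector $\mathrm{Ad}_gY_i-Y_i$ lies in that span and has norm at most $C\rho^r$. Put $[u]_\rho=\sup_j\Lambda^{-2j}\sup_{B_\rho}|\Delta^ju|$. Comparing $\check Y_i$ with $\hat Y_i$ and applying (2) gives
$$[\check Y_iu]_\rho\le2\lambda[u]_{\rho+T/\lambda}+C\rho^r\sum_{l<i}[\check Y_lu]_\rho\qquad(\lambda\ge\Lambda).\tag{5}$$
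Fix $k\ge\Lambda$ and set
$$t_1=k/\Lambda,\qquad t_i=t_{i-1}^{1/(r+1)},\qquad\rho_i=1+T\sum_{l>i}t_l .$$
Give the letter $\check Y_i$ the weight $s_i=C_ik/t_i$, where $1\le C_1\le C_2\le\cdots$ will be chosen independently of $k$ and $\Lambda$. Let $s(W)$ be the product of the weights in a word $W$.

*Claim.* If $W$ has length at most $k$, uses only $\check Y_1,\dots,\check Y_i$, and contains $\check Y_i$ at most $j\le k$ times, then
$$[Wf]_{\rho_{i-1}-jTt_i/k}\le s(W).$$

We use lexicographic induction on $(i,j)$. The case $(1,0)$ is the hypothesis on $f$, and the case $(i,0)$ is the case $(i-1,k)$. For the step, we may assume $W$ contains $\check Y_i$. Write $W=W'\check Y_iW''$ at the leftmost occurrence, so that
$$W=\check Y_iW'W''+[W',\check Y_i]W''.$$

Apply (5) to the first term, with $\lambda=k/t_i$. The radius is at most $Ct_i$, and $t_i^rs_l\le C_{i-1}k/t_i$ for $l<i$. By induction this term contributes at most $C(1+C_{i-1})(k/t_i)\,s(W'W'')$, where $C_0=0$.

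The second term is a combination, with bounded coefficients, of at most $rk$ words. Each comes from $W'W''$ by replacing one letter $\check Y_l$, with $l<i$, by a letter $\check Y_{l'}$ with $l'<l$. This multiplies the weight by at most $t_l/t_{l-1}\le1/t_i$. So the second term contributes at most $C(k/t_i)\,s(W'W'')$. Taking $C_i$ large compared with $C_{i-1}$ proves the claim.

Now expand a product of $k$ unit fields $\check X_j$ into at most $d^k$ basis words. Letters from $\mathfrak k$ commute with letters from $\mathfrak n$, so they may act first. Each costs $2\Lambda\le2k/t_r$. The claim, (1) and left translation then give (4), with $\beta=(r+1)^{1-r}$.

**Integrating along a geodesic.** Let $f$ be $(k-1)$-flat, and let $\gamma$ be a unit speed geodesic from $I$. For $j<k$ we have $a_j(\gamma(t))\le\int_0^ta_{j+1}(\gamma(s))\,ds$. By (4),
$$E_{k-1}\le\frac{R^k}{k!}\big(Ck(\Lambda/k)^\beta\big)^k\le\big(CeR(\Lambda/k)^\beta\big)^k.$$
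This is at most $2^{-k}$ when $k\ge C(1+R)^{1/\beta}\Lambda$. $\square$

### A.2 Constructing test signals

Identify $x\in\mathbb R^d$ near $0$ with $\exp(x^iL_i)$, and let $D_\rho=\{|x|_\infty\le\rho\}$. Let $\Pi$ be the spectral projection of $\Delta$ onto $[0,\Lambda^2]$ in $L^2(G)$. Fix $\delta\in(0,1)$. Call a smooth real function $h$ on $\mathbb R^d$ *admissible* if there is $\nu\in[0,\infty)^d$ with $|\nu|\le(1-\delta)\Lambda$ such that $|\partial^\alpha h|\le\nu^\alpha$ for all $\alpha$.

**Lemma 7 (Moving Euclidean signals to the group).** *There are $\rho,c>0$, depending on $\delta$, with the following property. For all large $\Lambda$ there is a cutoff $0\le\chi\le1$, equal to $1$ on $D_\rho$ and supported in $D_{2\rho}\subset B_{1/2}$, such that for every admissible $h$ the function $Sh=\Pi(\chi h)$ satisfies*
$$|\Delta^kSh|\le\Lambda^{2k}\big(1_{D_{2\rho}}+e^{-c\Lambda}\big)\qquad(k\ge0),\tag{6}$$
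$$|\Delta^k(Sh-\chi h)|\le\Lambda^{2k}e^{-c\Lambda}\qquad(0\le k\le c\Lambda).\tag{7}$$

*Proof:* Let $\eta=\delta/(8\sqrt d)$ and $K=\lfloor c_0\Lambda\rfloor$. We choose $\rho$ small first, and then $c_0$ small.

We use Ehrenpreis's cutoff: convolve the indicator of $D_{3\rho/2}$ with $4K$ smooth mollifiers of radius $\rho/(8K)$. Then $|\partial^\alpha\chi|\le(CK/\rho)^{|\alpha|}\le(\eta\Lambda)^{|\alpha|}$ for $|\alpha|\le4K$. So $u=\chi h$ satisfies $|\partial^\alpha u|\le s^\alpha$ for $|\alpha|\le4K$, where $s_i=\nu_i+\eta\Lambda\in[\eta\Lambda,\Lambda]$.

Write $\hat L_i=\partial_i+\sum_jb_{ij}\partial_j$. The $b_{ij}$ are analytic and vanish at $0$. On $D_{2\rho}$ they satisfy $|b_{ij}|\le C\rho$, and $|\partial^\beta b_{ij}|\le C^{|\beta|}\beta!$ for $\beta\ne0$.

Suppose $y$ is supported in $D_{2\rho}$ and $|\partial^\alpha y|\le As^\alpha$ for $|\alpha|\le l\le4K$. For $|\alpha|<l$, the Leibniz rule gives
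$$|\partial^\alpha(b_{ij}\partial_jy)|\le A\Lambda s^\alpha\Big(C\rho+\sum_{\beta\ne0}\Big(\frac{4CK}{\eta\Lambda}\Big)^{|\beta|}\Big)\le\frac{\eta\Lambda}{d}As^\alpha .$$
Thus applying $\hat L_i$ lowers $l$ by one and multiplies $A$ by at most $\nu_i+2\eta\Lambda$. Applying $\Delta$ lowers $l$ by two and multiplies $A$ by at most
$$(1-3\delta/4)^2\Lambda^2+C\Lambda\le(\theta\Lambda)^2,\qquad\theta=1-\delta/2 .$$
Therefore
$$|\Delta^ku|\le(\theta\Lambda)^{2k}\,1_{D_{2\rho}}\qquad(k\le2K).\tag{8}$$
By the spectral theorem,
$$\|\Delta^k(u-\Pi u)\|_2\le C\theta^{4K}\Lambda^{2k}\ \ (k\le2K),\qquad\|\Delta^k\Pi u\|_2\le C\theta^{2K}\Lambda^{2k}\ \ (k\ge K).\tag{9}$$
Local elliptic regularity and left invariance give $\|y\|_\infty\le C(\|y\|_2+\|\Delta^dy\|_2)$. For large $\Lambda$, the first bound in (9) now gives the inequality in (7) for all $k\le K$. Together with (8), it also gives (6) for $k\le K$. The second bound in (9) gives (6) for $k\ge K$. $\square$

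**Proof of Lemma 4(i).** Constants may depend on $\delta$, and we assume $R\le\min(\rho,1)$, so that $\Lambda\ge M$. Put $\Lambda'=(1-\delta)\Lambda$, $M'=R\Lambda'$ and $n=\lfloor(1-\delta)M'\rfloor$. Choose a Schwartz function $\varphi\ge0$ of integral $1$ whose Fourier transform is supported in $(-\delta,\delta)$. Define
$$h(x)=\mathrm{Re}\int_{\mathbb R}\exp\big(i\Lambda'x_1\sin(t/M')-it\big)\,\varphi(t)\,dt .\tag{10}$$
This function is admissible. It is $n$-flat, because for $k\le n$ all frequencies of $\sin^k(t/M')e^{-it}$ are at most $-\delta$. By dominated convergence, $h(R,0,\dots,0)\to1$ as $M\to\infty$.

The function $Sh$ is only approximately flat, so we correct it. Let $\mathcal Ju=(\Lambda^{-|\alpha|}\partial^\alpha u(0))_{|\alpha|\le n}$, with the maximum norm. At $0$, the operator $\partial^\alpha$ is an average of words of length $|\alpha|$ in the $\hat L_i$. Since $n\le R\Lambda$, Lemma 2 and (7) show that for small $R$ every admissible $\tilde h$ satisfies
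$$\|\mathcal JS\tilde h-\mathcal J\tilde h\|\le C^ne^{-c\Lambda}.\tag{11}$$

A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $3^n$ on the unit disc, by Bernstein's ellipse estimate. So its coefficients are at most $3^n$. By Hahn–Banach there are complex measures $\mu_j$ on $[-1,1]$, of mass at most $3^n$, with $\int(i\xi)^kd\mu_j=\delta_{jk}$ for $j,k\le n$. Put $\nu_0=\Lambda'/\sqrt d$ and
$$h_\alpha(x)=(\Lambda/\nu_0)^{|\alpha|}\,\mathrm{Re}\prod_{l=1}^d\int e^{i\nu_0x_l\xi}\,d\mu_{\alpha_l}(\xi)\qquad(|\alpha|\le n).$$
The vectors $\mathcal Jh_\alpha$ form the standard basis, and each $C^{-n}h_\alpha$ is admissible. There are at most $2^{dn}$ indices $\alpha$.

By (11), the matrix with columns $\mathcal JSh_\alpha$ is within $C^ne^{-c\Lambda}$ of the identity, for a larger $C$. For small $R$ and large $M$ its inverse has norm at most $2$. Also $\|\mathcal JSh\|\le C^ne^{-c\Lambda}$, and $\|Sh_\alpha\|_\Lambda\le2C^n$ by (6). So some combination $y$ of the $Sh_\alpha$ satisfies $\mathcal Jy=\mathcal JSh$ and, for small $R$,
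$$\|y\|_\Lambda\le C^ne^{-c\Lambda}\le e^{-c\Lambda/2}.$$
Then $f=(Sh-y)/(1+2e^{-c\Lambda/2})$ is $n$-flat and lies in $\mathcal B_\Lambda$. By (7), its value at $e^{RL_1}\in B_R$ tends to $1$ as $M\to\infty$, uniformly in small $R$. Since $E_n$ is nonincreasing in $n$, renaming $\delta$ completes the proof. $\square$

**Proof of Lemma 4(ii).** Use Lemma 7 with $\delta=1/2$. Put
$$\lambda=\frac{\Lambda}{4\pi\sqrt d},\qquad\psi_z(x)=\prod_{l=1}^d\Big(\frac{\sin\pi(\lambda x_l-z_l)}{\pi(\lambda x_l-z_l)}\Big)^2\qquad(z\in\mathbb Z^d).$$
These functions are nonnegative, sum to $1$, and satisfy $\psi_z(z'/\lambda)=\delta_{zz'}$. By the classical Bernstein inequality, every finite sum $\sum a_z\psi_z$ with $|a_z|\le1$ is admissible, with $\nu_l=2\pi\lambda$.

Next choose centres $g_1,\dots,g_J$. If $R\le1$, take only $g_1=I$. If $R>1$, take a maximal $2$-separated subset of $B_{R-1/2}$, so that $V(R)/V(3)\le J\le V(R)/V(1/2)$. The sets $g_jD_{2\rho}$ are disjoint. The hypothesis on $\Lambda$ ensures that $Je^{-c\Lambda}\le1/5$.

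Take the points $g_j\exp(z^iL_i/\lambda)$ with $|z|\le\lambda\min(\rho,R)$. They lie in $B_R$, and there are at least $c\Lambda^dV(R)$ of them. For coefficients $|a_{j,z}|\le1$ indexed by these points, consider
$$g\mapsto\sum_{j,z}a_{j,z}\,(S\psi_z)(g_j^{-1}g).$$
Apply (6) and (7) once for each $j$. This function has $\|\cdot\|_\Lambda$-norm at most $6/5$, and its value at each point is within $1/5$ of the corresponding coefficient. So the evaluation matrix has an inverse of norm at most $5/4$. Composing with this inverse gives exact interpolation with norm at most $3/2$. $\square$

### A.3 One channel is not enough

A network of width one has the form $Q=q\prod_j(1+\hat X_j)$, with $q\in\mathbb R$. If $u$ and $\hat Xu$ are bounded, then
$$u(g)=\int_0^\infty e^{-t}\,[(1+\hat X)u](ge^{-tX})\,dt .$$
Hence $\|Qf\|_\infty\ge|q|\,\|f\|_\infty$ for every $f\in\mathcal B_\Lambda$.

Take $\kappa=1_{B_R}/V(R)$, and suppose $Q$ has error at most $1/4$. The constant input $1$ forces $|q|\ge3/4$. Now let $f=S\psi_0/(1+e^{-c\Lambda})\in\mathcal B_\Lambda$, with $\psi_0$ as above. By (7), as $M\to\infty$ with $R\le R_0$,
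$$f(I)\to1,\qquad\|\kappa\star f\|_\infty\le\frac{C\Lambda^{-d}}{V(R)}+e^{-c\Lambda}\to0 .$$
The error on $f$ is therefore at least $3/4-o(1)$, which is a contradiction for large $M$. This completes the proof of Theorem 2. $\square$
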